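\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lem}[theo]{Lemma}
\newtheorem{cor}[theo]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}[theo]{Remark}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\KK}{\mathbb{K}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\UU}{\mathbb{U}}
\newcommand{\Fa}{\mathcal{F}}
\newcommand{\Za}{\mathcal{Z}}
\newcommand{\tv}{\mathrm{tv}}

\begin{document}

\begin{center}
{\Large\textbf{A First Order Analysis of Feynman-Kac Particle Models\\[3pt] Without Stability Assumptions}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We study the $N$-particle approximation, with multinomial selection, of a Feynman-Kac path measure with time horizon $n$. The only hypothesis on the model is that its normalizing constant is positive and finite. Let $\kappa$ be the probability that a stationary step of the particle Gibbs sampler keeps the initial ancestor of the frozen path. We prove that an ancestral line is within $2\kappa$ of the target in total variation, and that $q$ lines are within $32q^2\kappa$ of independent draws from it. Up to absolute constant factors, $\kappa$ equals $\min(1,(n+1)/N)$ plus the squared Hellinger error of the normalizing constant estimate. We also prove that the part of the particle Gibbs kernel which changes the initial ancestor always has Hilbert-Schmidt norm at most one. Hence a sampler that changes this ancestor with probability at least $u>1/\sqrt2$ from every path has spectral gap at least $u-\sqrt{1-u^2}$, for every model, $n$ and $N$. No positive bound of this kind exists for $u<1/2$. As $x=1-u$ tends to zero, the worst possible $L^2$ convergence rate is of exact order $x\log(1/x)/\log\log(1/x)$.
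\end{abstract}

\section{Introduction}

Feynman-Kac path measures describe smoothing distributions in hidden Markov models, conditioned paths in rare event analysis and path integrals in physics; see \cite{d-2004}. They are usually approximated by $N$ particles that undergo selection and mutation for $n$ time steps. Such a system has three main uses. Its ancestral lines are approximate samples of the path measure. It gives an unbiased estimate of the normalizing constant. With one line frozen, it defines the particle Gibbs (PG) sampler of \cite{adh}. In each case one wants to know whether a given $N$ is large enough.

Chan, Del Moral and Jasra \cite{cdj} show that the bias of an ancestral line, the dependence between finitely many lines and the contraction coefficient of the PG kernel are all $\mathcal O(n/N)$. Related estimates are in \cite{alv,cdg,dkp,hr,ldm}. These bounds require the Feynman-Kac semigroup to be stable, in the sense of a uniform estimate such as \eqref{stab} below. Other results use moment, coverage or Lyapunov conditions \cite{ldm,gol,lyap}. All of these are sufficient conditions, and their constants are seldom known. In applications one often looks at the genealogy instead. The PG sampler is tuned by the rate at which it updates the initial state (see \cite{ycs} for a recent example), and population annealing is monitored through the sizes of its families \cite{wmk}. A sampler that rarely updates is clearly slow. The converse is far less clear, and its analogue for Metropolis chains is false, since these can accept almost every proposal and still mix arbitrarily slowly.

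In this article we prove the converse for every Feynman-Kac model, and we show that the update rate governs all three uses of the particle system. Selection is multinomial throughout. The potentials may be unbounded or vanish, and no mixing is assumed. Let $\kappa$ be the probability that a stationary PG step keeps the initial ancestor.

For the particle approximation itself, $\kappa$ takes the place of $n/N$, with absolute constants. The total variation bias on path space is at most $2\kappa$, and $q$ lines are within $32q^2\kappa$ of independent target draws (Theorem~\ref{T1}). If $Z$ is the estimated normalizing constant divided by the true one, then $\kappa$ is bounded above and below by absolute multiples of
$$
\EE\big[(\sqrt Z-1)^2\big]+\min\big(1,(n+1)/N\big)
$$
(Theorem~\ref{T2}). Thus, along any sequence of models, the PG update rate tends to one if and only if $Z\to1$ in probability and $(n+1)/N\to0$.

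For the PG sampler, we prove that the part of the kernel which changes the initial ancestor has Hilbert-Schmidt norm at most one (Theorem~\ref{T3}). Let $r$ be the exponential rate at which the sampler keeps this ancestor over consecutive steps. Then the $L^2$ convergence rate of the sampler is at most $r+\sqrt{2\kappa}$, and it is at least $r$ when the initial law has no atoms. An update probability of at least $u>1/\sqrt2$ from every path therefore guarantees a spectral gap that depends on $u$ alone. This fails for $u<1/2$. As $u\to1$, we determine the worst possible convergence rate up to a constant factor (Theorem~\ref{T4}). We know of no earlier bounds of these kinds that hold for all models.

The proofs start from a known identity: once weighted by $Z^q$, any $q$ lines with distinct initial ancestors are exact independent samples. In \cite{cdj,dpr} this is the leading term of an expansion, and stability is needed to control the other terms. Here we compare the identities for different values of $q$. This removes the powers of $Z$ without requiring $Z$ to have a finite variance.

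The article is organized in the following way. Section~\ref{sec:fk} introduces the models. Section~\ref{sec:mf} states the results on the particle approximation, and Section~\ref{sec:pg} those on the PG sampler. The proofs are in Section~\ref{sec:proofs}. The appendix contains a lemma on independent variables and the examples that establish sharpness.

\section{Feynman-Kac Path Measures}\label{sec:fk}

\subsection{Notation}

All state spaces are standard Borel. We write $\mu(f)=\int f\,d\mu$ and $(\mu\otimes K)(dx,dy)=\mu(dx)K(x,dy)$. For probability measures we set $\|\mu-\nu\|_\tv=\sup_A|\mu(A)-\nu(A)|$, which is half of the norm used in \cite{cdj}. We write $[N]=\{1,\dots,N\}$ and $(N)_q=N(N-1)\cdots(N-q+1)$, and we use the conventions $0/0=0\cdot\infty=0$. The letter $c$ denotes an absolute constant, whose value may change between statements.

\subsection{Feynman-Kac Models}

Let $(X_p)_{0\le p\le n}$ be a Markov chain on spaces $S_p$, with initial law $\eta_0$ and transitions $M_p$. Let $G_p:S_p\to[0,\infty)$ be measurable potentials. On the path space $E_p=S_0\times\dots\times S_p$ define
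$$
\gamma_p(f)=\EE\Big[f(X_0,\dots,X_p)\prod_{0\le k<p}G_k(X_k)\Big].
$$
Our standing hypothesis is $0<\gamma_n(1)<\infty$, which is what is needed to define the target
\begin{equation}\label{target}
\eta=\gamma_n/\gamma_n(1)\qquad\mbox{on } E=E_n .
\end{equation}
A function on $S_p$ is regarded as a function of the last coordinate on $E_p$. We have $\gamma_p=\gamma_{p-1}Q_p$, where
$$
Q_p(f)(x_0,\dots,x_{p-1})=G_{p-1}(x_{p-1})\int M_p(x_{p-1},dx_p)\,f(x_0,\dots,x_p),
$$
and we set $Q_{p,k}=Q_{p+1}\cdots Q_k$, with $Q_{p,p}$ the identity. The inner product and norm of $L^2(\eta)$ are written $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_2$.

For comparison, the stability condition (A1) of \cite{cdj} asks for bounded positive potentials and a constant $\rho$ such that
\begin{equation}\label{stab}
Q_{p,k}(1)(x)\le\rho\,Q_{p,k}(1)(y)\qquad\mbox{for all } x,y\in S_p \mbox{ and } 0\le p\le k\le n .
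\end{equation}
We assume it only in Proposition~\ref{P1}(c).

\section{Mean Field Particle Models}\label{sec:mf}

\subsection{Description of the Models}

Fix $N\ge2$. At time $p$ the system consists of ancestral lines $\xi_p^1,\dots,\xi_p^N\in E_p$, with empirical measure $m(\xi_p)=N^{-1}\sum_i\delta_{\xi_p^i}$. The $\xi_0^i$ are independent with law $\eta_0$. At time $p\ge1$, each particle independently selects a parent $j$ with probability proportional to $G_{p-1}(\xi_{p-1}^j)$ and extends the parent's line using $M_p$. If all the potentials vanish, parents are selected uniformly. Let $\Fa_p$ be the $\sigma$-field generated by the lines and the selections up to time $p$. Set
$$
\Za_p=\prod_{0\le k<p}m(\xi_k)(G_k),\qquad Z=\Za_n/\gamma_n(1).
$$
It is classical that $\EE[Z\,m(\xi_n)(f)]=\eta(f)$, so that $\EE Z=1$.

Let $e_p^i\in[N]$ be the index of the initial ancestor of $\xi_p^i$. Particles with the same initial ancestor form a \emph{family}. We set
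$$
m_{e,p}=\frac1N\sum_{i:\,e_p^i=e}\delta_{\xi_p^i},\qquad m_e=m_{e,n},\qquad m=\sum_{e}m_e=m(\xi_n),\qquad\sigma=\sum_e m_e(1)^2 .
$$
Thus $\sigma$ is the chance that two terminal particles, drawn with replacement, belong to the same family. The \emph{coalescence probability} of the model is
\begin{equation}\label{kappa}
\kappa=\EE[Z\sigma]\in[1/N,1].
\end{equation}
Section~\ref{sec:pg} identifies $1-\kappa$ with the stationary update rate of the PG sampler.

\subsection{Bias and Propagation of Chaos Estimates}

\begin{theo}\label{T1}
For every model \eqref{target}, every $N\ge2$ and every $1\le q\le N$,
$$
\big\|\mathrm{Law}(\xi_n^1)-\eta\big\|_\tv\le2\kappa,\qquad
\big\|\mathrm{Law}(\xi_n^1,\dots,\xi_n^q)-\eta^{\otimes q}\big\|_\tv\le32\,q^2\kappa .
$$
\end{theo}

\begin{rem}
Take $G_p\equiv1$, $n\geq1$ and $\eta_0$ without atoms. Then $\kappa=1-(1-1/N)^{n+1}$, and the second distance is at least $1-((N)_q/N^q)^n$. So the order $q^2\kappa$ cannot be improved for $q\ge2$. The bias is zero in this example, so the first estimate has no converse.
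\end{rem}

\subsection{Upper and Lower Bounds Through the Normalizing Constant}

Define
$$
H=\EE\big[(\sqrt Z-1)^2\big]=2-2\,\EE\sqrt Z,\qquad \tau=1-(1-1/N)^{n+1}.
$$
The first quantity is the squared Hellinger distance between $d\PP$ and $Z\,d\PP$. It tends to zero if and only if $Z\to1$ in probability. The second lies between $(1-e^{-1})\min(1,\frac{n+1}N)$ and $\min(1,\frac{n+1}N)$.

\begin{theo}\label{T2}
For every model \eqref{target} and every $N\ge2$,
$$
\tfrac13\,(H+\tau)\le\kappa\le301\,(H+\tau).
$$
\end{theo}

Since $H\le\mathrm{Var}(Z)$, any variance estimate for the normalizing constant now gives bias and propagation of chaos estimates of order $\mathrm{Var}(Z)+\tau$. The theorem also gives a bound that involves neither particles nor moments.

\begin{cor}\label{C1}
Suppose that $\gamma_p(1)<\infty$ for all $p\le n$. For $z\in E$ set
$$
L(z)=\frac1N\sum_{p=0}^n\ \max_{p\le k\le n}\ \frac{\gamma_p(1)}{\gamma_k(1)}\,Q_{p,k}(1)(z_p).
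$$
Then $\kappa\le c\,\eta(1\wedge L)$.
\end{cor}

Condition \eqref{stab} gives $L\le\rho(n+1)/N$ on every path. The corollary only needs $L$ to be small on most paths of the target.

Family sizes were used to estimate variances by Chan and Lai \cite{cl} and by Lee and Whiteley \cite{lw}. The identity $\EE[Z^2\sigma]=\mathrm{Var}(Z)+\tau$ of \cite{lw} is the second moment counterpart of Theorem~\ref{T2}. Both of its sides can be infinite for an accurate algorithm, because variances may be dominated by events that are never observed; Chatterjee and Diaconis \cite{cd} make this point for importance sampling. Theorem~\ref{T2} is also close in spirit to the relation between replica overlap and the partition function of directed polymers \cite{ch,csy}.

\section{Dual Processes and the Spectrum of the Particle Gibbs Sampler}\label{sec:pg}

\subsection{Description of the Models}

Let $z\in E$ be a path along which all the potentials are positive, as is the case for $\eta$-almost every path. In the \emph{dual system} with frozen path $z$, one particle at each time $p$, with a uniformly chosen index, is frozen. Its line is $(z_0,\dots,z_p)$ and its parent is the preceding frozen particle. The other $N-1$ particles are generated as before. Expectation for this system is denoted by $\EE_z$.

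The PG kernel $\KK(z,\cdot)$ is the law of a uniformly chosen terminal line of the dual system. We split it as
$$
\KK=\CC+\UU ,
$$
according to whether this line belongs to the family of the frozen particle ($\CC$, for coalescence) or to another family ($\UU$, for update). The \emph{update probability} is $u(z)=\UU(z,E)$, and $u_*$ is its essential infimum under $\eta$.

We use the following duality, due to \cite{adh}; see also \cite[equations (5) and (6)]{cs} and \cite{dkp}. Draw the particle system from the probability $Z\,d\PP$ and mark a uniformly chosen terminal line. Then this line has law $\eta$ and, given that it equals $z$, the system is the dual system with frozen path $z$. Indeed, the product of $Z/N$ with the selection probabilities along the marked line is $N^{-(n+1)}\prod_{p<n}G_p(z_p)/\gamma_n(1)$. Consequently, for $F\ge0$ on $E^2$,
\begin{equation}\label{dual}
(\eta\otimes\CC)(F)=\EE\Big[Z\sum_e(m_e\otimes m_e)(F)\Big],\qquad
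(\eta\otimes\UU)(F)=\EE\Big[Z\sum_{e\ne e'}(m_e\otimes m_{e'})(F)\Big].
\end{equation}
In particular $\eta(u)=1-\kappa$. The three kernels are self-adjoint on $L^2(\eta)$, and $\KK$ and $\CC$ are positive semidefinite. Define
$$
\lambda=\sup\{\langle f,\KK f\rangle:\ \|f\|_2=1,\ \eta(f)=0\},\qquad
r=\sup\{\langle f,\CC f\rangle:\ \|f\|_2=1\},
$$
with $\lambda=0$ if $\eta$ is a point mass. Thus $\lambda$ is the $L^2$ convergence rate of the sampler and $1-\lambda$ is its spectral gap. We check in Section~\ref{sec:pT3} that
\begin{equation}\label{r}
\kappa\le r\le1-u_*\qquad\mbox{and}\qquad r=\lim_{k\to\infty}\langle1,\CC^k1\rangle^{1/k}.
\end{equation}
Here $\langle1,\CC^k1\rangle$ is the probability that the stationary sampler keeps the initial ancestor during $k$ consecutive steps.

\subsection{A Decomposition Theorem and Spectral Estimates}

\begin{theo}\label{T3}
The following hold for every model \eqref{target} and every $N\ge2$.
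\begin{itemize}
\item[(a)] $\|\eta\otimes\KK-\eta^{\otimes2}\|_\tv\le12\kappa$.
\item[(b)] The measure $\eta\otimes\UU$ has a density $\varphi$ with respect to $\eta^{\otimes2}$, and $\eta^{\otimes2}(\varphi^2)\le1$.
\item[(c)] On centered functions, the spectrum of $\KK$ in $(r,1]$ consists of isolated eigenvalues $\lambda_j$ of finite multiplicity. Counted with multiplicity, they satisfy $\sum_j(\lambda_j-r)^2\le1-(1-\kappa)^2$. In particular
\begin{equation}\label{main}
\lambda\le r+\sqrt{1-(1-\kappa)^2}\le r+\sqrt{2\kappa}.
\end{equation}
\item[(d)] $\lambda\le c\,(qr+\kappa^{1-1/q})$ for every integer $q\ge2$.
\item[(e)] If $\eta_0$ has no atoms, then $\|\eta\otimes\KK-\eta^{\otimes2}\|_\tv\ge\kappa$ and $\lambda\ge r$.
\end{itemize}
\end{theo}

By \eqref{main}, when the average update rate is high, the sampler can only be slow if it keeps its initial ancestor for long periods. Parts (a) and (e), together with Theorem~\ref{T2}, give a necessary and sufficient condition. Along any sequence of models with atomless initial laws, two consecutive stationary PG iterates become independent in total variation if and only if $Z\to1$ in probability and $(n+1)/N\to0$.

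The next theorem describes how much the update probabilities alone can guarantee. For $0<x<1$, let $\Lambda(x)$ be the supremum of $\lambda$ over all models, horizons and particle numbers with $u_*\ge1-x$. Let $\ell(x)$ be the least integer $q\ge2$ with $q^q\ge1/x$, so that $\ell(x)\sim\log(1/x)/\log\log(1/x)$ as $x\to0$.

\begin{theo}\label{T4}
We have
$$
\begin{array}{ll}
\Lambda(x)\le x+\sqrt{1-(1-x)^2}<1 &\quad\mbox{for } x<1-1/\sqrt2,\\[4pt]
\Lambda(x)=1&\quad\mbox{for } x>1/2,\\[4pt]
\frac14\,x\,\ell(x)\le\Lambda(x)\le c\,x\,\ell(x)&\quad\mbox{for } x<1/4 .
\end{array}
$$
Moreover, there are models with $\kappa$ arbitrarily small and $\lambda\ge r+\frac13\sqrt\kappa$. Hence the square root in \eqref{main} cannot be improved.
\end{theo}

The update probability above which a spectral gap is guaranteed thus lies in $[1/2,1/\sqrt2]$. We have not determined its exact value.

For the independent Metropolis sampler, Liu \cite{liu} showed that the rejection probabilities determine the spectrum. Atchad\'e and Perron \cite{ap} use compactness of the accepted part of a Metropolis kernel to locate its essential spectrum. Part (b) shows that the PG sampler always has such a compact part, with a universal bound. The density $\varphi$ appears in Andrieu, Lee and Vihola \cite[Lemma 5]{alv}, through the mean of $1/Z$ in a system with two frozen paths. They bound it from below when the potentials are bounded. Our argument needs only an upper bound in $L^2$.

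\subsection{Pointwise Estimates}

Unbounded potentials typically rule out a spectral gap \cite[Theorem 1]{alv}. Part (b) of the next result still applies in that case. It gives geometric convergence down to a level set by the mass of the paths that are hard to update.

\begin{prop}\label{P1}
The following hold for every model \eqref{target} and every $N\ge2$.
\begin{itemize}
\item[(a)] $\EE[m(\xi_n)(f)]\ge\eta(u^2f)$ for every measurable $f\ge0$.
\item[(b)] Let $x\ge0$ satisfy $\vartheta:=x+\sqrt{2\kappa}<1$. For bounded centered $f$ and $k\ge0$,
$$
\|\KK^kf\|_2^2\le\vartheta^k\|f\|_2^2+\frac{\eta(u<1-x)}{1-\vartheta}\,\|f\|_\infty^2 .
$$
\item[(c)] If \eqref{stab} holds, then $u\ge1-2\rho(n+1)/N$.
\end{itemize}
\end{prop}

Part (c) is proved by the argument of Lindsten, Douc and Moulines \cite{ldm} and is included for comparison. With (a), it recovers a multiplicative lower bound of the form given in \cite[Theorem 3.3]{cdj}. The multiplicative upper bound and the uniform minorization in \cite{cdj} make further use of \eqref{stab}, and we do not claim them for general models. Our results concern ancestral tracing. Backward sampling can be much faster under strong mixing \cite{klsv}.

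\begin{rem}
The number $\kappa$ is an average under the target, so a short run that misses part of the target can underestimate it. For a hidden Markov model, its average over the data is easy to estimate. Simulate the hidden path and the observations together. The hidden path is then an exact draw from $\eta$, a device also used in \cite{gga}. One PG step from this path gives a Bernoulli variable whose mean is the average of $\kappa$ over the data. By Theorem~\ref{T1}, twice this mean bounds the average total variation bias on path space.
\end{rem}

\section{Family Estimates}\label{sec:proofs}

\subsection{Technical Results}

For $q\ge1$ define
$$
m_p^{[q]}=\sum_{e_1,\dots,e_q\ \mathrm{distinct}}m_{e_1,p}\otimes\dots\otimes m_{e_q,p},\qquad m^{[q]}=m_n^{[q]},\qquad D_q=m^{[q]}(1).
$$
Thus $D_q\le1$ and $D_2=1-\sigma$. The identity below is the coalescence-free term in the expansions of \cite{dpr}; for $q=2$ see \cite[Lemmas 2 and 4]{lw}. We include its short proof.

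\begin{lem}\label{L1}
For every $q\ge1$ and every measurable $F\ge0$ on $E^q$,
\begin{equation}\label{fact}
\EE\big[Z^q\,m^{[q]}(F)\big]=\Big(\frac{(N)_q}{N^q}\Big)^{n+1}\eta^{\otimes q}(F)\le\eta^{\otimes q}(F).
\end{equation}
Consequently
\begin{equation}\label{L2bound}
\EE\big[Z^q\,m^{[q]}(F)^2\big]\le\eta^{\otimes q}(F^2).
\end{equation}
\end{lem}

\begin{proof}
For $F\geq0$ on $E_p^q$, the quantity $m_p^{[q]}(F)$ is $N^{-q}$ times the sum of $F(\xi_p^{i_1},\dots,\xi_p^{i_q})$ over the tuples with distinct initial ancestors. Only the $(N)_q$ tuples of distinct indices can contribute. Given $\Fa_{p-1}$, the pairs $(e_p^i,\xi_p^i)$ are independent, and
\begin{equation}\label{step}
m(\xi_{p-1})(G_{p-1})\ \PP\big(e_p^i=e,\ \xi_p^i\in\cdot\mid\Fa_{p-1}\big)=m_{e,p-1}Q_p .
\end{equation}
This also holds when all the potentials vanish. Therefore
$$
\EE\big[\Za_p^q\,m_p^{[q]}(F)\mid\Fa_{p-1}\big]=\frac{(N)_q}{N^q}\,\Za_{p-1}^q\,m_{p-1}^{[q]}\big(Q_p^{\otimes q}F\big).
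$$
Since $\EE\,m_0^{[q]}=(N)_qN^{-q}\eta_0^{\otimes q}$, induction gives \eqref{fact}. The measure $m^{[q]}$ has mass at most one, so $m^{[q]}(F)^2\le m^{[q]}(F^2)$. This gives \eqref{L2bound}.
\end{proof}

\begin{lem}\label{L2}
Let $w$ be a probability vector and $s=\sum_ew_e^2$. Let $d_q$ be the probability that $q$ independent draws from $w$ are distinct. If $qs\le1/4$, then $d_q\ge(1-2qs)^q\ge2^{-q}$. In all cases $d_q\ge(1-4qs)_+^q$.
\end{lem}

\begin{proof}
We have $d_0=d_1=1$. Suppose that the first $k$ draws are distinct and that draw $k+1$ equals draw $j$. Then these two agree and the other $k-1$ are distinct, which has probability $s\,d_{k-1}$. Hence $d_{k+1}\ge d_k-ks\,d_{k-1}$.

Let $qs\le1/4$. We claim that $d_{k+1}\ge(1-2ks)d_k$ for $0\le k<q$. This is clear for $k=0$. If it holds for $k-1$, then $d_{k-1}\le2d_k$, and it holds for $k$. The first assertion follows. The second follows from the first when $qs\le 1/4$, and is trivial otherwise.
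\end{proof}

The next lemma lowers the power of $Z$ in \eqref{fact}.

\begin{lem}\label{L3}
Let $0\le j<q$ be integers and $l=2q-j$. For every measurable $A\subset E^q$,
$$
\EE\big[Z^j\,m^{[q]}(A)\big]\ge\eta^{\otimes q}(A)-2\big(1-\EE[Z^qD_l]\big).
$$
\end{lem}

\begin{proof}
The random measure $\mu(A)=m^{[l]}(A\times E^{l-q})$ has mass $D_l$ and satisfies $\mu\le m^{[q]}$. Applying \eqref{fact} at the orders $l$ and $q$ gives
$$
\EE[Z^l\mu(A)]\le\eta^{\otimes q}(A),\qquad
\EE[Z^q\mu(A)]=\EE[Z^qD_l]-\EE[Z^q\mu(A^c)]\ge\EE[Z^qD_l]-1+\eta^{\otimes q}(A).
$$
It remains to take expectations in $Z^jm^{[q]}(A)\ge Z^j\mu(A)\ge(2Z^q-Z^l)\,\mu(A)$.
\end{proof}

We will also use the elementary inequality
\begin{equation}\label{elem}
\max(1,t)\le12\,(\sqrt t-1)^2\qquad\mbox{for } t\ge0,\ t\notin[1/2,2].
\end{equation}

\subsection{Proof of Theorem \ref{T1}}

By exchangeability, $\mathrm{Law}(\xi_n^1,\dots,\xi_n^q)\ge\EE\,m^{[q]}$. Lemma~\ref{L3} with $j=0$ therefore gives
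$$
\big\|\mathrm{Law}(\xi_n^1,\dots,\xi_n^q)-\eta^{\otimes q}\big\|_\tv\le2\big(1-\EE[Z^qD_{2q}]\big).
$$
For $q=1$ the right side equals $2\kappa$. For general $q$ we use Lemma~\ref{L2}, Jensen's inequality and $(1-t)_+^2\ge1-2t$ to obtain
$$
\EE[Z^qD_{2q}]\ge\EE\Big[\big(Z(1-8q\sigma)_+^2\big)^q\Big]\ge\Big(\EE\big[Z(1-8q\sigma)_+^2\big]\Big)^q\ge(1-16q\kappa)_+^q\ge1-16q^2\kappa .
$$
This proves the theorem. \qed

\subsection{Proof of Theorem \ref{T2}}

\noindent\textbf{Lower bound.} The inequality of arithmetic and geometric means gives $3Z\le Z^2+2\sqrt Z$. Hence $3ZD_2\le Z^2D_2+2\sqrt Z$. By \eqref{fact} we have $\EE[Z^2D_2]=1-\tau$. Taking expectations gives $3(1-\kappa)\le(1-\tau)+(2-H)$, that is, $H+\tau\le3\kappa$.

\medskip\noindent\textbf{Upper bound.} Set
$$
\zeta_p^i=\frac{\Za_p\,Q_{p,n}(1)(\xi_p^i)}{N\gamma_n(1)},\qquad y_p(e)=\sum_{i:\,e_p^i=e}\zeta_p^i,\qquad Z_p=\sum_ey_p(e).
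$$
Let $Z_{-1}=1$ and let $\Fa_{-1}$ be trivial. By \eqref{step}, $(y_p)_{0\le p\le n}$ is a martingale in $[0,\infty)^N$, with $\EE Z_p=1$ and $y_n(e)=Zm_e(1)$. Let $|\cdot|$ be the Euclidean norm and put $V(y)=|y|^2/\sum_ey(e)$. Then $\kappa=\EE V(y_n)$.

Define
$$
H_p=\EE\Big[\big(\sqrt{Z_p/Z_{p-1}}-1\big)^2\,\Big|\,\Fa_{p-1}\Big]
$$
when $Z_{p-1}>0$, and $H_p=0$ otherwise. Since $\sqrt{Z_{p-1}}\,H_p=2\sqrt{Z_{p-1}}-2\,\EE[\sqrt{Z_p}\mid\Fa_{p-1}]$, we have
\begin{equation}\label{tele}
\sum_{p=0}^n\EE\big[\sqrt{Z_{p-1}}\,H_p\big]=H .
\end{equation}

Fix $p\ge1$. On $\{Z_{p-1}>0\}$ put $w=y_{p-1}/Z_{p-1}$. Expanding the square gives
$$
\frac{|y_p-Z_pw|^2}{Z_p}=V(y_p)-2\,y_p\cdot w+Z_p|w|^2 .
$$
By the martingale property, the conditional mean of the right side is $\EE[V(y_p)\mid\Fa_{p-1}]-V(y_{p-1})$. On the left, $y_p-Z_pw=\sum_i\zeta_p^iv_i$, where $v_i$ is the coordinate vector of index $e_p^i$ minus $w$. Given $\Fa_{p-1}$, the pairs $(\zeta_p^i,v_i)$ are independent and identically distributed, and
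$$
|v_i|^2\le2,\qquad\EE[\zeta_p^i\mid\Fa_{p-1}]=Z_{p-1}/N,\qquad\EE[\zeta_p^iv_i\mid\Fa_{p-1}]=0 .
$$
Lemma~\ref{LA}, applied to the pairs $(\zeta_p^i/Z_{p-1},v_i)$, yields
\begin{equation}\label{incr}
\EE[V(y_p)\mid\Fa_{p-1}]-V(y_{p-1})\le Z_{p-1}\,(204H_p+96/N).
\end{equation}
On $\{Z_{p-1}=0\}$ both sides vanish. The estimate also holds for $p=0$ with $V(y_{-1}):=0$, by the first inequality of Lemma~\ref{LA}, because $V(y_0)=\sum_i(\zeta_0^i)^2/Z_0$.

Let $T$ be the first time $p$ at which $Z_p>2$, with $T=\infty$ if there is none. On $\{T\ge p\}$ we have $Z_{p-1}\le\sqrt2\sqrt{Z_{p-1}}$. Summing \eqref{incr} up to time $T\wedge n$ and using \eqref{tele}, we obtain
$$
\EE V(y_{T\wedge n})\le204\sqrt2\,H+96\,(n+1)/N .
$$
Next, $V(y_n)\le V(y_{T\wedge n})+Z1_{\{T\le n\}}$. The process $(\sqrt{Z_p}-1)^2$ is a submartingale, so optional stopping and \eqref{elem} give
$$
\EE[Z1_{\{T\le n\}}]=\EE[Z_T1_{\{T\le n\}}]\le12\,\EE\big[(\sqrt{Z_{T\wedge n}}-1)^2\big]\le12H .
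$$
Since also $\kappa\le1$, we conclude that $\kappa\le301H+96\min(1,(n+1)/N)\le301(H+\tau)$. \qed

\subsection{Proof of Theorem \ref{T3}}\label{sec:pT3}

\noindent\textbf{Proof of \eqref{r}.} Taking $f=1$ gives $r\ge\kappa$. The measure $\eta\otimes\CC$ is symmetric, so
\begin{equation}\label{schur}
\langle f,\CC f\rangle\le\eta\big((1-u)f^2\big),
\end{equation}
and $r\le1-u_*$. For bounded $f$ with $\|f\|_2=1$, Jensen's inequality for the spectral measure gives
$$
\langle f,\CC f\rangle^k\le\langle f,\CC^kf\rangle\le\|f\|_\infty^2\langle1,\CC^k1\rangle\le\|f\|_\infty^2\,r^k .
$$
Take $k$-th roots, let $k\to\infty$ and optimize over $f$.

\medskip\noindent\textbf{Proof of (a).} By \eqref{dual}, $\eta\otimes\KK\ge\EE[Zm^{[2]}]$. A union bound gives $D_3\ge1-3\sigma$, so
$$
\EE[Z^2D_3]\ge\EE[(ZD_3)^2]\ge(\EE[ZD_3])^2\ge(1-3\kappa)_+^2\ge1-6\kappa .
$$
Now apply Lemma~\ref{L3} with $q=2$ and $j=1$.

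\medskip\noindent\textbf{Proof of (b).} By \eqref{dual} and \eqref{L2bound}, every $F\ge0$ satisfies
$$
(\eta\otimes\UU)(F)=\EE[Zm^{[2]}(F)]\le\EE\big[Z^2m^{[2]}(F)^2\big]^{1/2}\le\eta^{\otimes2}(F^2)^{1/2}.
$$
Thus $\eta\otimes\UU$ is a linear functional of norm at most one on $L^2(\eta^{\otimes2})$. The Riesz representation theorem provides $\varphi$.

\medskip\noindent\textbf{Proof of (c).} By (b), $\UU$ is compact. By Weyl's theorem, $\KK$ and $\CC$ have the same essential spectrum, which is contained in $[0,r]$. This proves the first assertion.

Let $(f_j)$ be any orthonormal family of centered functions. Then $1\otimes1$ and the $f_j\otimes f_j$ are orthonormal in $L^2(\eta^{\otimes2})$. Bessel's inequality for $\varphi$ reads
\begin{equation}\label{bessel}
(1-\kappa)^2+\sum_j\langle f_j,\UU f_j\rangle^2\le1 .
\end{equation}
If $f_j$ is an eigenfunction of $\KK$ with eigenvalue $\lambda_j>r$, then $\langle f_j,\UU f_j\rangle=\lambda_j-\langle f_j,\CC f_j\rangle\ge\lambda_j-r$. This proves (c).

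\medskip\noindent\textbf{Proof of (d).} Let $B=\{Z\notin[1/2,2]\}$. By \eqref{elem} and Theorem~\ref{T2}, $\PP(B)\le12H\le36\kappa$. Let $f\ge0$ be bounded, with $\|f\|_2=1$. We first show that
\begin{equation}\label{bad}
\EE\big[Zm(f)^2\,1_B\big]\le b:=4qr+144\,\kappa^{1-1/q}.
\end{equation}
Let $A$ be the event that $m(f)^2\geq 4q\sum_em_e(f)^2$. By \eqref{dual},
$$
\EE\big[Zm(f)^2\,1_{A^c}\big]\le4q\,\langle f,\CC f\rangle\le4qr .
$$
On $A$ we have $m(f)^q\le2^qm^{[q]}(f^{\otimes q})$. This is trivial if $m(f)=0$, and otherwise it is Lemma~\ref{L2} for $w_e=m_e(f)/m(f)$. Hence \eqref{L2bound} gives
$$
\EE\big[(Zm(f)^2)^q\,1_A\big]\le4^q\,\EE\big[Z^qm^{[q]}(f^{\otimes q})^2\big]\le4^q .
$$
By H\"older's inequality, $\EE[Zm(f)^21_{A\cap B}]\le4\,\PP(B)^{1-1/q}$. This proves \eqref{bad}.

Put $t=\eta(f)\in[0,1]$. Applying \eqref{bad} to $f$ and to $1$, the Cauchy-Schwarz inequality gives $\EE[Zm(f)1_B]\le b$. Hence $\EE[Zm(f)1_{B^c}]\ge t-b$. Next, $m(f)^2=m^{[2]}(f\otimes f)+\sum_em_e(f)^2$, and $Z\le2$ on $B^c$. So \eqref{fact} and \eqref{dual} give $\EE[Z^2m(f)^21_{B^c}]\le t^2+2r$. Therefore
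\begin{equation}\label{good}
\EE\big[(Zm(f)-t)^2\,1_{B^c}\big]\le(t^2+2r)-2t(t-b)+t^2\le2r+2b .
\end{equation}
We also have the pointwise bounds
$$
Z(m(f)-t)^2\le
\begin{cases}
4(Zm(f)-t)^2+4(Z-1)^2&\mbox{on }B^c,\\
Zm(f)^2+Z&\mbox{on }B .
\end{cases}
$$
Using \eqref{bad} and \eqref{good}, each for $f$ and for $1$, we get
$$
\mathcal Q(f):=\langle f,\KK f\rangle-\eta(f)^2=\EE\big[Z(m(f)-t)^2\big]\le16r+18b .
$$
The quadratic form $\mathcal Q$ is nonnegative. For a bounded function $f$ of either sign it follows that
$$
\mathcal Q(f)\le2\mathcal Q(f^+)+2\mathcal Q(f^-)\le(32r+36b)\,\|f\|_2^2 .
$$
Bounded functions are dense, so $\lambda\le32r+36b$. This proves (d).

\medskip\noindent\textbf{Proof of (e).} The law of the initial coordinate under $\eta$ is absolutely continuous with respect to $\eta_0$, so it has no atoms. The set $\{(z,z'):z_0=z_0'\}$ is then null for $\eta^{\otimes2}$. It carries the measure $\eta\otimes\CC$, which has mass $\kappa$. This gives the first inequality.

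Given $\epsilon>0$, partition $S_0$ into finitely many sets $B_j$ with $\eta(z_0\in B_j)\le\epsilon$. For $f\ge0$ in $L^2(\eta)$ put $f_j(z)=f(z)1_{B_j}(z_0)$, so that $\eta(f_j)^2\le\epsilon\|f_j\|_2^2$. Since $\CC$ preserves the initial coordinate,
$$
\langle f,\CC f\rangle=\sum_j\langle f_j,\CC f_j\rangle\le\sum_j\langle f_j,\KK f_j\rangle\le\sum_j\big(\lambda\|f_j\|_2^2+\eta(f_j)^2\big)\le(\lambda+\epsilon)\|f\|_2^2 .
$$
The supremum defining $r$ may be restricted to $f\ge0$. Hence $r\le\lambda$. \qed

\subsection{Proof of Theorem \ref{T4}}

If $u_*\ge1-x$, then $\kappa\le r\le x$ by \eqref{r}. The first line of the theorem then follows from \eqref{main}. Theorem~\ref{T3}(d) with $q=\ell(x)$ gives the upper bound in the third line, because $x^{-1/q}\le q$.

The remaining claims use the examples of Proposition~\ref{PB}. Part (a) there gives $\Lambda(x)=1$ for $x>1/2$.

Let $x<1/4$ and $q=\ell(x)-1$, so that $q\ge2$ and $x<q^{-q}$. Choose $s$ with $s^{q-1}/q=x/2$; then $s<1/q$. Proposition~\ref{PB}(b) with $\epsilon=x/4$ gives a model with $1-u_*\le x$ and
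$$
\lambda\ge qx/2-x/4\ge x\,\ell(x)/4 .
$$
Finally, take $q=2$ and any $s\le1/2$ in Proposition~\ref{PB}(b). Then $\kappa\le s^2+\epsilon$ and $\lambda-r\ge s/2-2\epsilon$. For small enough $\epsilon$ this gives $\lambda-r\ge\sqrt\kappa/3$. \qed

\subsection{Proofs of Corollary \ref{C1} and Proposition \ref{P1}}

\begin{proof}[Proof of Corollary \ref{C1}]
Let $\gamma_{z,p}=\EE_z[\Za_pm(\xi_p)]$. This is the Feynman-Kac measure with a frozen path of \cite{cdj,dkp}. By the construction of the dual system,
$$
\gamma_{z,p}=\Big(1-\frac1N\Big)\gamma_{z,p-1}Q_p+\frac{\gamma_{z,p}(1)}N\,\delta_{(z_0,\dots,z_p)},\qquad\gamma_{z,p}(1)=\gamma_{z,p-1}Q_p(1),
$$
where $\gamma_{z,-1}Q_0$ stands for $\eta_0$. Iterating, we find that $a_k=\gamma_{z,k}(1)/\gamma_k(1)$ satisfies
$$
a_k\le1+\frac1N\sum_{p<k}a_p\,\frac{\gamma_p(1)}{\gamma_k(1)}\,Q_{p,k}(1)(z_p).
$$
The discrete Gronwall lemma gives $\EE_zZ=a_n\le e^{L(z)}$. By duality and Jensen's inequality,
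$$
\EE\sqrt Z=\int\eta(dz)\,\EE_z\big[Z^{-1/2}\big]\ge\eta\big(e^{-L/2}\big).
$$
Hence $H\le2\,\eta(1\wedge L)$. The terms with $k=p$ show that $L\ge(n+1)/N$, so $\tau\le\eta(1\wedge L)$. Now apply Theorem~\ref{T2}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{P1}]
(a) By monotone convergence we may take $f$ bounded. From \eqref{dual}, the inequality $2Zu\le1+Z^2u^2$ and \eqref{fact}, we obtain
$$
2\eta(u^2f)=2\,\EE\big[Zm^{[2]}((uf)\otimes1)\big]\le\EE[m(f)]+\eta(u^2f).
$$

(b) Let $g$ be bounded and centered. The spectrum of $\KK$ lies in $[0,1]$, so \eqref{schur} and \eqref{bessel} give
$$
\|\KK g\|_2^2\le\langle g,\KK g\rangle\le\eta\big((1-u)g^2\big)+\sqrt{2\kappa}\,\|g\|_2^2\le\vartheta\|g\|_2^2+\eta(u<1-x)\,\|g\|_\infty^2 .
$$
Apply this to $g=f,\KK f,\dots,\KK^{k-1}f$.

(c) Write $h_p=Q_{p,n}(1)$. In the dual system, let $A_p$ be the fraction of $\sum_ih_p(\xi_p^i)$ that lies outside the frozen family, and let $A_{-1}=1$. Then $u(z)=\EE_zA_n$.

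Condition on $\Fa_{p-1}$, and let $a$ be the mean of $h_p$ for a non-frozen particle. By \eqref{stab}, $h_p\le\rho a$. The mean contribution of such a particle to the numerator of $A_p$ is $aA_{p-1}$. In the denominator, bound this particle's term and the frozen term by $\rho a$ each, and apply Jensen's inequality to the other $N-2$ terms. This gives
$$
\EE_z[A_p\mid\Fa_{p-1}]\ge\frac{N-1}{N-2+2\rho}\,A_{p-1}\ge\Big(1-\frac{2\rho}N\Big)_+A_{p-1},
$$
and the claim follows by iteration.
\end{proof}

\appendix

\section{An Estimate for Independent Variables}

\begin{lem}\label{LA}
Let $(\zeta_i,v_i)_{i\in[N]}$ be independent and identically distributed, with $\zeta_i\ge0$ and $v_i$ in a Euclidean space. Suppose that $\EE\zeta_i=1/N$, $|v_i|^2\le2$ and $\EE[\zeta_iv_i]=0$. Put $W=\sum_i\zeta_i$, $R=\sum_i\zeta_iv_i$ and $d=\EE[(\sqrt W-1)^2]$. Then
$$
\EE\Big[\frac{\sum_i\zeta_i^2}W\Big]\le30\,d+\frac{12}N,\qquad
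\EE\Big[\frac{|R|^2}W\Big]\le204\,d+\frac{96}N .
$$
\end{lem}

\begin{proof}
We first show that
\begin{equation}\label{trunc}
t:=N\,\EE[\zeta_1\min(\zeta_1,1)]\le12\,d+6/N .
\end{equation}
Let $\psi(x)=e^{-x}-1+x$ and $a=N\,\EE\psi(\zeta_1)\in[0,1]$. Since $\psi(x)\ge x\min(x,1)/3$ for $x\ge0$, we have $t\le3a$. By independence,
$$
\EE e^{-W}=\Big(1-\frac{1-a}N\Big)^N\ge e^{a-1}-\frac1{2N}\ge\frac{1+a}e-\frac1{2N}.
$$
As $\EE W=1$, this gives $a\le\EE\psi(W-1)+2/N$. Now $\psi(x)\le x^2$ on $[-1,0]$, and $\psi(x)\le\min(x^2/2,x)$ for $x\ge0$. Considering $W\le1$, $1\le W\le3$ and $W\ge3$ separately, we get $\psi(W-1)\le4(\sqrt W-1)^2$. Thus $a\le4d+2/N$, which proves \eqref{trunc}.

On $\{W<1/2\}$ we have $\sum_i\zeta_i^2/W\le1/2$ and $|R|^2/W\le1$. By \eqref{elem}, this event has probability at most $12d$. It therefore contributes at most $6d$ and $12d$ to the two expectations.

On $\{W\ge1/2\}$ we have $\zeta_i/W\le2\min(\zeta_i,1)$. So the first expectation is at most $2t+6d$.

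For the second, write $R=R'+R''$, where $R'$ and $R''$ are the centered sums of the terms $\zeta_iv_i1_{\{\zeta_i\le1\}}$ and $\zeta_iv_i1_{\{\zeta_i>1\}}$. Then
$$
\EE|R'|^2\le2N\,\EE[\zeta_1^21_{\{\zeta_1\le1\}}],\qquad\EE|R''|\le2\sqrt2\,N\,\EE[\zeta_11_{\{\zeta_1>1\}}].
$$
We have $|R|\le\sqrt2\,W$ and $|R|\le2\max(|R'|,|R''|)$. On $\{W\ge1/2\}$ it follows that
$$
|R|^2/W\le\min\big(2|R|^2,\sqrt2\,|R|\big)\le8|R'|^2+2\sqrt2\,|R''| .
$$
So the second expectation is at most $16t+12d$. Both claims now follow from \eqref{trunc}.
\end{proof}

\section{Sharpness Estimates}

\begin{prop}\label{PB}
Let $\epsilon>0$. For each of the following statements there are a model, with bounded potentials and atomless $\eta_0$, and a particle number for which it holds.
\begin{itemize}
\item[(a)] $u_*\ge1/2-\epsilon$ and $\lambda\ge1-\epsilon$.
\item[(b)] For a given integer $q\ge2$ and a given $0<s\le1/q$,
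$$
\kappa\le s^q+\epsilon,\qquad1-u_*\le s^{q-1}/q+\epsilon,\qquad\lambda\ge s^{q-1}-\epsilon .
$$
\end{itemize}
\end{prop}

In both examples, $X_0$ consists of a \emph{type}, taken from a finite set, and an independent uniform variable on $[0,1]$. The transitions $M_p$ are the identity. The potentials depend only on the type and on $N$, so $u$ depends only on the type.

We fix the frozen type and let $N\to\infty$ in the dual system. We write $Y\asymp a_N$ when $Y/a_N$ and $a_N/Y$ are bounded in probability, and use $o_P$ and $O_P$ in the usual way. Statements that a type is absent hold with probability tending to one.

Two facts are used throughout. First, some types have initial probability of order $1/N$. Their initial numbers among the non-frozen particles converge in law to independent Poisson variables, so we may condition on fixed values of these numbers. Second, consider a group of particles that holds a fraction $p$ of the total potential. Its number of non-frozen children is conditionally binomial with parameters $(N-1,p)$. This number is $Np+O_P(1+\sqrt{Np})$, and it is zero with probability tending to one if $Np\to0$ in probability.

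\begin{proof}[Proof of (a)]
Take $n=3$ and types $A,B,J$. Type $J$ has initial probability $(\log2)/N$, and $A$ and $B$ share the rest equally. The potentials are
$$
\begin{array}{c|ccc}
&A&B&J\\\hline
G_0&1&N^{2/3}&N^{7/3}\\
G_1&N^2&1&0\\
G_2&N^{2/3}&N^2&0
\end{array}
$$
Thus $\eta(A)=\eta(B)=1/2$. The probability that $J$ is initially present tends to $1/2$.

\emph{Suppose that $J$ is absent.} Generation 1 has $\asymp N^{1/3}$ particles of type $A$ and $\asymp N$ of type $B$. All non-frozen particles of generation 2 are then of type $A$. If the frozen type is $A$, the frozen family has one member in generation 1, and hence $o_P(N)$ members in generations 2 and 3. The output is then an update, of type $A$. If the frozen type is $B$, the frozen particle has potential $N^2$ at the last selection, against a total of at most $N^{5/3}$ for the others. The output then belongs to the frozen family.

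\emph{Suppose that $J$ is present.} Generation 1 has no non-frozen particle of type $A$ and has $\asymp N^{1/3}$ particles of type $B$. The frozen family has one member. If the frozen type is $A$, all of generation 2 descends from the frozen particle. If the frozen type is $B$, generations 2 and 3 are entirely of type $B$, and the frozen family has $o_P(N)$ members. The output is then an update, of type $B$.

For both frozen types, therefore, $u\to1/2$ and the probability of a change of type tends to zero. The centered function $f=1_A-1_B$ has $\|f\|_2=1$ and $\langle f,\KK f\rangle\to1$.
\end{proof}

For (b) we need a way for one type to remove another while leaving the rest of the population unchanged. Call a generation \emph{regular with type set $P$} if each type in $P$ has $\asymp N$ particles and all other types are absent. For distinct types $a$ and $b$, the block ``$a$ removes $b$'' consists of two selections, with potentials $G$ and then $1/G$, where
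$$
G(a)=N^{4/3},\qquad G(b)=1,\qquad G=N^{2/3}\ \mbox{ on all other types}.
$$
A block does not change the target.

\begin{lem}\label{LB}
Apply the block ``$a$ removes $b$'' to a regular generation with type set $P\ne\{b\}$. If $a\in P$, suppose that the frozen type is not $b$. Let $P'=P\setminus\{b\}$ if $a\in P$, and $P'=P$ otherwise. Let $N'$ be the number of particles with a type in $P'$ before the block.

Then the resulting generation is regular with type set $P'$. Any group of $g$ particles of a common type in $P'$, chosen before the block, has descendants that form a proportion $g/N'+o_P(1)$ of this generation.
\end{lem}

\begin{proof}
Let $W$ be the total potential at the first selection. Then $W\asymp N^{7/3}$ if $a\in P$, and $W\asymp N^{5/3}$ otherwise. A type $t\in P$ has a conditional mean number of non-frozen children of order $N^2G(t)/W$. If $a\in P$ and $t=b$, this is of order $N^{-1/3}$, so $b$ disappears. For $t\in P'$ it is at least of order $N^{1/3}$.

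A group of $g$ particles of type $t\in P'$ therefore has $(g+o_P(N))\,NG(t)/W$ children, whether or not it contains the frozen particle. At the second selection their total potential is $(g+o_P(N))N/W$. Summing over the types in $P'$ shows that this is a fraction $g/N'+o_P(1)$ of the total. The claims follow.
\end{proof}

\begin{proof}[Proof of (b)]
We use a main type $0$, minor types $1,\dots,q$, and auxiliary types $1',\dots,q'$ and $\dagger$. Each minor type has initial probability $-\log(1-s)/N$. The other $q+2$ types share the rest equally. The selections are, in order:
\begin{enumerate}
\item a potential equal to $N$ on the minor types and to $1$ elsewhere;
\item the blocks ``$j$ removes $j'$'', for $j=1,\dots,q$;
\item the blocks ``$j'$ removes $\dagger$'', for $j=1,\dots,q$;
\item the block ``$\dagger$ removes $0$'';
\item a potential equal to $1$ on the main type, $1/N$ on the minor types and $0$ elsewhere.
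\end{enumerate}
The target is carried by the main and minor types. The set $A$ of minor types satisfies $\eta(A)>0$ and $\eta(A)\to0$.

Let $n_j$ be the initial number of particles of minor type $j$, including the frozen particle, and let $\Omega$ be the event that $n_j\ge1$ for all $j$. After step 1 the generation is regular. Its type set consists of all non-minor types and the minor types with $n_j\geq1$. Each minor family forms a proportion $1/(1+\sum_jn_j)+o_P(1)$ of it, while a frozen family of the main type has $O_P(1)$ members. By Lemma~\ref{LB}, type $j'$ survives step 2 exactly when $n_j=0$. Hence $\dagger$ survives step 3 exactly on $\Omega$.

\emph{Suppose that the frozen type is $0$.} Then $\PP(\Omega)\to s^q$. Outside $\Omega$, Lemma~\ref{LB} also applies to step 4. Before step 5 the main type then has $\asymp N$ particles and the frozen family has $o_P(N)$. So the output is an update with probability tending to one. Hence $\limsup(1-u(0))\le s^q$.

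\emph{Suppose that the frozen type is a minor type $j$.} Then $\PP(\Omega)\to s^{q-1}$, and Lemma~\ref{LB} applies to every block. Outside $\Omega$ the main type survives, and after step 5 it forms a proportion $1-o_P(1)$ of the population. On $\Omega$ the main type is removed. The last generation then consists of minor types only, and the frozen family forms a proportion $1/\sum_in_i+o_P(1)\le1/q+o_P(1)$ of it. Hence
$$
\limsup\,(1-u(j))\le s^{q-1}/q,\qquad\KK(j,A)\to s^{q-1}.
$$

Since $\eta(A)\to0$, we get $\limsup\kappa\le s^q$. Since $s\le1/q$, we get $\limsup(1-u_*)\le s^{q-1}/q$. Finally,
$$
\lambda\ge\frac{\langle1_A,\KK1_A\rangle-\eta(A)^2}{\eta(A)}\longrightarrow s^{q-1}.
$$
Taking $N$ large completes the proof.
\end{proof}

\end{document}
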